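# The price of computing input-normal/output-diagonal transformations degree by degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems with at least three states, the Taylor coefficients of an input-normal/output-diagonal transformation solve underdetermined linear equations. Existing algorithms select a solution at one degree before examining the next. We show that this has an unavoidable cost, governed by the smallest relative width $\Delta$ of three consecutive squared Hankel singular values. For any distinct positive Hankel singular values with $\Delta$ small, we construct two polynomial systems that have global transformations with coefficient growth rate at most $1$. Every deterministic degree-by-degree rule based on the energy functions produces growth rate at least $c\Delta^{-1/2}$ on one of them. If the rule may look a fixed number of degrees ahead, and two of the three values are sufficiently close, its radius of convergence can be forced down to $O(\Delta)$. Both bounds are attained. A closed-form sparse rule matches the second with a constant independent of the dimension. Another rule matches the first for equally spaced squared singular values in fixed dimension.

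## 1. Introduction

Reduced-order models are useful only on the range of states where the coordinates defining them can be trusted. For linear balanced truncation [1, 2], these coordinates are global. For its nonlinear extension by Scherpen [3], they are local, and in practice they are truncated power series. The growth of the series coefficients then limits the range on which the computed model can be used.

Fujimoto and Scherpen [4, 5] showed that distinct Hankel singular values guarantee a smooth transformation to input-normal/output-diagonal form. Fujimoto and Tsubakino [6] and Krener [7] computed its Taylor series one degree at a time. Building on scalable solvers for the energy functions [8, 9], Corbin, Sarkar, Scherpen and Kramer [10] derived explicit tensor equations for the coefficients, proved that they are solvable, and implemented them efficiently. Corbin and Kramer [11] have since built reduced-order models from this transformation. They observe that the resulting realization is only locally valid, even before any state is truncated.

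With three or more states, the coefficient equations have infinitely many solutions at every degree. The algorithm of [10] takes the one returned by a sparse QR solver, and its authors report no advantage from the minimum-norm solution on their examples. To our knowledge, no earlier work determines how much the choice matters, or whether a better solver could come close to the best transformation.

This paper shows that no solver working degree by degree can always do so. We normalize the system so that some transformation has coefficient growth rate at most $1$, and likewise for the squared singular value functions relative to their values at the origin. We then ask what rate can be guaranteed by a deterministic rule that reads the energy functions in order of degree. For small $\Delta$, the answers are as follows.

| Squared Hankel singular values | Look-ahead | Best guaranteed growth rate |
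|---|---|---|
| Any distinct positive values | none | between $c\Delta^{-1/2}$ and $C\Delta^{-1}$ |
| Equally spaced, fixed dimension | none | $\Theta(\Delta^{-1/2})$ |
| Lower pair of the tightest triple sufficiently close, depending on $\ell$ and $\Delta$ | $\ell$ degrees | $\Theta(\Delta^{-1})$ |

The comparison with a solution chosen in hindsight follows the competitive analysis of online algorithms [12].

Section 2 formulates the problem. Section 3 proves the lower bounds, which also limit the actual radius of convergence. Section 4 proves the matching upper bounds. Section 5 gives closed-form examples, including one on which the minimum-norm solution is far from optimal. Section 6 concludes.

## 2. Preliminaries

Section 2.1 recalls the transformation equations. Section 2.2 defines the quantities used to compare their solutions.

### 2.1. Nonlinear balancing theory

Consider an analytic system
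$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad n\ge3 .$$
We assume throughout that its linearization at the origin is asymptotically stable and minimal, with distinct Hankel singular values. The controllability and observability energies vanish at the origin and solve
$$\nabla\mathcal E_c^\top f+\tfrac12|g^\top\nabla\mathcal E_c|^2=0,\qquad \nabla\mathcal E_o^\top f+\tfrac12|h|^2=0. \tag{1}$$
Conversely, such solutions are the energy functions when $f$ and $-(f+gg^\top\nabla\mathcal E_c)$ are asymptotically stable [3].

Write $F=(V,W)=(2\mathcal E_c,2\mathcal E_o)$. After the linear step of [10, Corollary 1],
$$V=\sum_i x_i^2+O(x^3),\qquad W=\sum_i\lambda_ix_i^2+O(x^3),$$
where $\lambda_1>\dots>\lambda_n>0$ are the squared Hankel singular values. We call $\lambda$ the *spectrum*.

For a power series $\Phi$, let $\Phi^{(k)}$ be its homogeneous part of degree $k$, and let $[\Phi]_k$ be its truncation at degree $k$. A *solution* is a real formal series $\Phi=\mathrm{id}+\sum_{k\ge2}\Phi^{(k)}$ such that
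$$F\circ\Phi=F_0=(V_0,W_0),\qquad V_0=\sum_i z_i^2,\qquad W_0=\sum_i w_i(z_i).$$
Here $w_i(t)=t^2\sigma_i^2(t)$, and the $\sigma_i$ are the axis singular value functions. In the notation of [10], $\Phi^{(k)}=\hat T_kz^{\otimes k}$. We set
$$\mu_i(t)=w_i'(t)/(2t),$$
so that $\mu_i(0)=\lambda_i$. In multivariate formulas, $\mu_i$ means $\mu_i(z_i)$.

The equations of [10] decouple by monomials. Fix $z^\alpha$ of degree $k+1$ with support $S=\{i:\alpha_i>0\}$, and let $\xi_i$ be its coefficient in $z_i\Phi_i^{(k)}$. The equations are
$$\sum_{i\in S}\xi_i=p_\alpha,\qquad \sum_{i\in S}\lambda_i\xi_i=q_\alpha, \tag{2}$$
where $-2(p_\alpha,q_\alpha)$ is the coefficient of $z^\alpha$ in $F\circ[\Phi]_{k-1}$. The second equation is omitted when $|S|=1$. Each monomial with $|S|\ge3$ leaves $|S|-2$ free parameters.

The singular value functions do not depend on these parameters; compare [5, 7]. We need this fact in the following form.

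**Lemma 1.** *Let $F_0$ and $\tilde F_0$ be diagonal pairs as above, and let $2\le k\le\infty$. Suppose $G=\mathrm{id}+O(z^2)$ satisfies $F_0\circ G=\tilde F_0+O(z^{k+1})$. Then $G(te_i)=te_i+O(t^k)$ for every $i$, and $[F_0]_k=[\tilde F_0]_k$.*

*Proof.* The $2\times2$ minors of $DF_0$ are $4z_iz_j(\mu_j-\mu_i)$. Those of $D\tilde F_0$ have the same form and vanish on the axes. Since $DG$ is invertible, the minors of $DF_0$ at $G(te_i)$ are $O(t^{k+1})$. Hence $G_j(te_i)=O(t^k)$ for $j\ne i$. The first energy now gives $G_i(te_i)=t+O(t^k)$, and the second gives $\tilde w_i=w_i+O(t^{k+1})$. ∎

### 2.2. Growth rates, selection rules, and notation

For a series $a=\sum a_\alpha z^\alpha$, put $\|a\|_r=\sum|a_\alpha|r^{|\alpha|}$. This norm is submultiplicative. For vector-valued series we sum over the components. Define the *growth rate* and the *radius of convergence* by
$$\gamma(\Phi)=\sup_{k\ge2}\|\Phi^{(k)}\|_1^{1/(k-1)},\qquad R(\Phi)=\sup\{r:\|\Phi\|_r<\infty\}.$$
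The first is a version of Smale's invariant [13]. We have $R\ge1/\gamma$. On $|z|_\infty\le1/(4\gamma)$, all truncations of $\Phi$ are injective and converge geometrically.

Writing $\sigma_i^2(t)=\lambda_i(1+\sum_{k\ge1}s_{ik}t^k)$, we also define
$$\beta=\sup_{i,k}|s_{ik}|^{1/k},\qquad \Delta=\min_i\Big(1-\frac{\lambda_{i+2}}{\lambda_i}\Big),\qquad \delta=\min_i\frac{\lambda_i-\lambda_{i+1}}{\lambda_1}.$$

**Definition 1 (Well-scaled system).** A system is *well scaled* if $\beta\le1$ and it has a solution $\Psi$ with $\gamma(\Psi)\le1$.

A common change of units for $x,u,y$ replaces $F(x)$ by $s^{-2}F(sx)$. It preserves the spectrum, multiplies $\gamma$ and $\beta$ by $s$, and divides $R$ by $s$. Every system under consideration is well scaled in suitable units (Remark 2).

**Definition 2 (Selection rule).** Fix a spectrum. A *rule with look-ahead $\ell\ge0$* assigns a solution $\Phi$ to each pair $F$ so that $\Phi^{(k)}$ depends only on $[F]_{k+1+\ell}$.

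Solving the equations of [10] with any deterministic solver, in exact arithmetic, gives a rule with $\ell=0$. We impose no limit on the running time of a rule.

**Lemma 2.** *Let $a$ be a series, let $Y=O(z^2)$ be a vector field, and let $r,\omega>0$.*

*(a) We have $\|\partial_ia\|_r\le\omega^{-1}\|a\|_{r+\omega}$. If $\|Y\|_r\le\omega$, then $\|a\circ(\mathrm{id}+Y)\|_r\le\|a\|_{r+\omega}$.*

*(b) If $\|Y\|_{r+\omega}<\omega$, then $(\mathrm{id}+Y)^{-1}$ and the time-one flow $\exp Y$ differ from $\mathrm{id}$ by at most $\|Y\|_{r+\omega}$ in $\|\cdot\|_r$. In particular, $\gamma(\Phi^{-1})\le8\gamma(\Phi)$.*

*Proof.* Part (a) is checked on monomials. For (b), use the iteration $v\mapsto-Y\circ(\mathrm{id}+v)$ for the inverse and Picard iteration for the flow. By (a), both stay in the stated ball, and each step fixes one more degree. The last claim follows with $r=\omega=1/(8\gamma(\Phi))$. ∎

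The letters $c$ and $C$ denote positive absolute constants, except in Section 4.2, where they may depend on $n$.

## 3. Main result: a lower bound for every selection rule

The next theorem gives two systems that a rule cannot distinguish until it has already committed to several coefficients.

**Theorem 1.** *Let $n\ge3$, and let $\lambda$ be a spectrum with $\Delta=1-\lambda_{i+2}/\lambda_i\le c$. Let $m\ge1$ be an integer such that*
$$\lambda_{i+1}-\lambda_{i+2}\le\Delta^m\lambda_i. \tag{3}$$
*This always holds for $m=1$. There are two well-scaled polynomial systems with spectrum $\lambda$ that have the following properties.*

*(a) Each has a globally asymptotically stable drift. Each is input-normal/output-diagonal on all of $\mathbb R^n$ in coordinates that are polynomial functions of the state.*

*(b) Let $0\le\ell<m$ and $K=m+1-\ell$. For every rule with look-ahead $\ell$, the solutions $\Phi$ and $\hat\Phi$ assigned to the two systems satisfy*
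$$\max\{\gamma(\Phi),\gamma(\hat\Phi)\}\ge c\,\Delta^{-(K-1)/K}, \tag{4}$$
$$\min\{R(\Phi),R(\hat\Phi)\}\le C\,\Delta^{(K-1)/(K+1)}. \tag{5}$$

*The constants do not depend on $n$, $m$, $\ell$ or $\lambda$.*

The two systems will differ by a state-dependent rotation that does not affect the low-degree terms of the energies. At a certain point within distance $2\Delta$ of the origin, no such rotation is permitted. A rule that guesses the rotation incorrectly must therefore undo it over this short distance.

*Proof.* Scaling the output does not change the solutions, so assume $\lambda_i=1$. The ordering of the remaining indices plays no role, and we relabel $i,i+1,i+2$ as $1,2,3$. Thus
$$\lambda_1=1,\qquad\lambda_3=1-\Delta,\qquad0<\lambda_2-\lambda_3\le\Delta^m.$$
It suffices to construct systems that are well scaled up to an absolute constant. A common change of units then alters only $c$ and $C$.

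*Step 1: the first system.* Let $\varphi(t)=t^2/(1+t^2)$ and $\varepsilon=\min\{\Delta^m,\min_j\lambda_j\}$. Define
$$\mu_1(t)=1+t+t^2+\varepsilon\varphi(t),\qquad\mu_j(t)=\lambda_j+\varepsilon\varphi(t)\quad(j\ne1).$$
Each polynomial $(1+t^2)^2\mu_j(t)$ is positive on $\mathbb R$. It therefore equals $|b_j(t)|^2$ for some polynomial map $b_j:\mathbb R\to\mathbb R^2$. Let $(f_0,g_0,h_0)$ be the decoupled system
$$\dot z_j=-z_j(1+z_j^2)^2+\sqrt2\,(1+z_j^2)u_j,\qquad y_j=\sqrt2\,z_jb_j(z_j).$$
Equations (1) hold for the diagonal pair $F_0$ with $w_j(t)=2\int_0^ts\mu_j(s)\,ds$. Moreover, $-(f_0+g_0g_0^\top z)=f_0$ is globally asymptotically stable. Thus $F_0$ is the energy pair on all of $\mathbb R^n$, the identity is a solution, and $\beta\le1$. For a polynomial $U$,
$$W_0(z)=U(z)-\varepsilon\sum_j\log(1+z_j^2). \tag{6}$$

*Step 2: the second system.* The maps in this step act on the first three coordinates and leave the others fixed. The vector field
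$$X=\big(z_2z_3(\mu_2-\mu_3),\ z_1z_3(\mu_3-\mu_1),\ z_1z_2(\mu_1-\mu_2)\big)$$
satisfies $DF_0X=0$. For constant $\mu_j$ it is Euler's rigid-body field. Put $\nu(t)=\mu_1(t)-\lambda_3=\Delta+t+t^2+\varepsilon\varphi(t)$. Then
$$Y:=\frac{X}{\nu(z_1)}=(0,\,-z_1z_3,\,z_1z_2)+\frac{Z}{\nu(z_1)},$$
where
$$Z=\big(z_2z_3(\mu_2-\mu_3),\ z_1z_3(\mu_3-\lambda_3),\ z_1z_2(\lambda_3-\mu_2)\big).$$
We have $Z=O(z^2)$ and $\|Z^{(k)}\|_1\le4\Delta^m$ for every $k$.

Since $|\nu(t)|\ge\Delta/2$ for complex $|t|\le\Delta/4$, the coefficient of $t^j$ in $1/\nu$ has modulus at most $2\cdot4^j\Delta^{-j-1}$. It follows that
$$\|Y^{(k)}\|_1\le C4^k\qquad\text{for }k\le m+1.$$
Let $\mathrm{id}+\psi=[\exp Y]_{m+1}$, which depends only on $[Y]_{m+1}$. Lemma 2(b) gives $\gamma(\mathrm{id}+\psi)\le C$. Hence, for $x\in\mathbb R^3$ and an absolute constant $C_1$, the operator norm of $D\psi(x)$ is at most
$$\sum_{j=1}^m(C_1|x|)^j\le\tfrac12\big(1+(3C_1|x|)^{2m}\big).$$

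Define the polynomial map
$$H(x)=x+\psi(x)+(3C_1|x|)^{2m}x.$$
The symmetric part of $DH$ is at least $I/2$ everywhere. Thus $H$ is strongly monotone, and hence a global diffeomorphism. Also $\gamma(H)\le C$, and so $\gamma(H^{-1})\le C$. Since $H=\exp Y+O(x^{m+2})$ and $\exp Y$ preserves $F_0$,
$$[F_0\circ H]_{m+2}=[F_0]_{m+2}. \tag{7}$$
The quadratic part of $Y$ shows that
$$|\partial_3H_2(te_1)+t|\le C|t|^2\qquad\text{for }|t|\le c. \tag{8}$$

With $J=\det DH>0$, the second system is
$$f=J\operatorname{adj}(DH)\,f_0\circ H,\qquad g=\operatorname{adj}(DH)\,g_0\circ H,\qquad h=J\,h_0\circ H.$$
It is polynomial. In the coordinates $z=H(x)$ it reads $\dot z=J^2f_0+Jg_0u$, $y=Jh_0$. Both equations in (1), and both vector fields in the stability conditions, are multiplied by $J^2$. Its energy pair is therefore $F_0\circ H$, and $H^{-1}$ is a solution. This proves (a).

*Step 3: a constraint on symmetries.* For small $\Delta$, the function $\nu$ has a simple zero $t_*\in[-2\Delta,-\Delta]$. Suppose that $G=\mathrm{id}+O(z^2)$ preserves $F_0$ and is holomorphic on the polydisc $|z|_\infty<r$, where $2\Delta<r\le1$. We claim that
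$$DG(t_*e_1)e_3=\pm e_3. \tag{9}$$

By Lemma 1, $G(te_1)=te_1$. Differentiating this identity and $V_0\circ G=V_0$ shows that $DG(te_1)=\operatorname{diag}(1,B(t))$ for a matrix $B(t)$. For fixed small $t$, the function $W_0-\mu_1(t)V_0$ is invariant under $G$ and has a critical point at $te_1$. Invariance of its Hessian gives
$$B(t)^\top N(t)B(t)=N(t),\qquad N(t)=\operatorname{diag}\big(\lambda_j-\mu_1(t)\big)_{j\ne1}. \tag{10}$$
This identity extends analytically to $|t|<r$ and implies $(\det B)^2\equiv1$.

The kernel of $N(t_*)$ is spanned by $e_3$, so $B(t_*)e_3=\theta e_3$ for some $\theta$. Differentiating the $(3,3)$ entry of (10) at $t_*$ gives $\theta^2\nu'(t_*)=\nu'(t_*)$. This proves (9).

*Step 4: comparison of the two outputs.* By (7), the rule returns solutions with $[\Phi]_K=[\hat\Phi]_K$. By Lemma 1, both $G=\Phi$ and $\hat G=H\circ\hat\Phi$ preserve $F_0$. They satisfy $\hat G=H\circ G+O(z^{K+1})$. Therefore
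$$E(t)=e_2^\top\big(D\hat G(te_1)-DH(te_1)\,DG(te_1)\big)e_3$$
vanishes to order at least $K$ at $t=0$.

Fix an absolute $r_0\le1/2$ such that $DH$ has $\infty$-operator norm at most $2$ on the polydisc of radius $2r_0$. Suppose that $G$ and $\hat G$ are holomorphic on a polydisc of radius $r\le r_0$, with all components bounded by $M$. Cauchy's estimate gives $|E(t)|\le3M/r$ for $|t|<r$. If $r>2\Delta$, then (8) and (9) give $|E(t_*)|\ge\Delta/2$. The Schwarz lemma then yields $\Delta/2\le(3M/r)(2\Delta/r)^K$. Thus
$$r\le2\Delta\qquad\text{or}\qquad r^{K+1}\le6\cdot2^KM\Delta^{K-1}. \tag{11}$$

Let $\Gamma$ be the left side of (4), which we may assume finite. We can take $r=\min\{r_0,1/(2\Gamma)\}$ and $M=4r$. Then (11) gives $r\le10\Delta^{(K-1)/K}$. Since $K\ge2$ and $\Delta$ is small, this is less than $r_0$, and (4) follows.

*Step 5: the radius of convergence.* To prove (5), we must obtain a bound $M$ from convergence alone. This is the purpose of the logarithms in (6).

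Let $R=\min\{R(\Phi),R(\hat\Phi),r_0\}$, and assume $R>0$. Since $H$ is polynomial, both $G$ and $\hat G$ are holomorphic on the polydisc of radius $R$. Exponentiating $W_0\circ G=W_0$ gives
$$\prod_j(1+G_j^2)=\exp\Big(\frac{U\circ G-U}{\varepsilon}\Big)\prod_j(1+z_j^2)$$
near the origin, and hence throughout the polydisc. The right side has no zeros there. So every $G_j$ omits the values $\pm\mathrm i$, and the same holds for $\hat G_j$.

By Schottky's theorem [14], a holomorphic function on the unit disc that vanishes at $0$ and omits $\pm\mathrm i$ is bounded by an absolute constant on the disc of radius $1/2$. Apply this on each complex line through the origin. We may then use (11) with $r=R/2$ and $M=C$. This gives $R\le C\Delta^{(K-1)/(K+1)}<r_0$, which proves (5). ∎

**Remark 1.** The only property of the rule used in the proof is $[\Phi]_K=[\hat\Phi]_K$. The loss therefore cannot be repaired by choosing all later coefficients with full knowledge of the system. For $m=1$, committing to the quadratic coefficient is already enough. In that case $H$ may be replaced by the composition of the three shears $x\mapsto x+Y_j^{(2)}(x)e_j$. Both systems then have *polynomial* solutions, yet the rule returns a series with $R\le C\Delta^{1/3}$ for one of them.

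## 4. Analysis of the sharpness of the lower bound

Section 4.1 matches Theorem 1 for large $K$. Section 4.2 matches (4) for $K=2$. Neither rule uses look-ahead.

### 4.1. The extreme-pair rule

For a monomial with $|S|\ge2$, let $a=\min S$ and $b=\max S$. The *extreme-pair rule* solves (2) by
$$\xi_a=\frac{q_\alpha-\lambda_bp_\alpha}{\lambda_a-\lambda_b},\qquad\xi_b=p_\alpha-\xi_a,\qquad\xi_i=0\quad(a<i<b). \tag{12}$$
Once the right-hand sides are formed, this takes a bounded number of arithmetic operations per monomial. Eliminating a monomial by changing two coordinates is Krener's construction [7]. What we add is the following guarantee.

**Theorem 2.** *Let $\Phi$ be the extreme-pair solution. For every solution $\Psi$ of the same system,*
$$\gamma(\Phi)\le C\big(\gamma(\Psi)+\beta/\Delta\big),$$
*where $C$ is absolute. In particular, $\gamma(\Phi)\le C/\Delta$ and $R(\Phi)\ge c\Delta$ on well-scaled systems.*

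Neither $\lambda_n$ nor $\delta$ appears in this bound. Small Hankel singular values or isolated close pairs may make all solutions large, but they cause no further loss for this rule.

*Proof.* We obtain $\Phi$ by composing $\Psi$ with a symmetry of $F_0$. Take any $r>0$ with $r(\gamma(\Psi)+\beta/\Delta)\le\kappa$, where $\kappa$ is a small absolute constant. Write $\|\cdot\|=\|\cdot\|_r$.

For each triple $\tau=(a,i,b)$ with $a<i<b$, set
$$X_\tau=\frac{z_iz_b(\mu_b-\mu_i)e_a+z_az_b(\mu_a-\mu_b)e_i+z_az_i(\mu_i-\mu_a)e_b}{\lambda_a-\lambda_b}.$$
Then $DF_0X_\tau=0$. The quadratic part $Q_\tau$ of $X_\tau$ has $i$th component $z_az_b$, and $\|Q_\tau\|_1=2$. For $j\in\{a,i,b\}$, we have $\|\mu_j-\lambda_j\|_{2r}\le C\lambda_j\beta r$ and $\lambda_j\le(\lambda_a-\lambda_b)/\Delta$. Consequently,
$$\|X_\tau-Q_\tau\|_{2r}\le C\kappa r^2,\qquad\|X_\tau\|_{2r}\le9r^2.$$

Let $A=(A_\tau)$ be a family of series, where $A_\tau$ involves only $z_a,z_{a+1},\dots,z_b$. Assume $\|A\|:=\sum_\tau\|A_\tau\|\le\theta/r$, with $\theta=1/72$. Define $G_A=\zeta(1)$ by
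$$\zeta'(s)=\sum_\tau A_\tau(z)X_\tau(\zeta(s)),\qquad\zeta(0)=z.$$
The coefficients are frozen at the initial point, as in Gromov's sprays [15], so no derivatives of $A$ enter the estimates. Each $X_\tau$ preserves $F_0$, and hence $F_0\circ G_A=F_0$.

Picard iteration and Lemma 2(a) give $\|\zeta(s)-z\|\le9\theta r$. Hence $\|Q_\tau(\zeta(s))-Q_\tau(z)\|\le36\theta r^2$. Also $\|(\Psi-\mathrm{id})\circ G_A\|\le8\kappa r$. The remainder
$$E(A)=\Psi\circ G_A-\mathrm{id}-\sum_\tau A_\tau Q_\tau$$
therefore satisfies
$$\|E(A)\|\le(36\theta^2+C\kappa)r\le\theta r. \tag{13}$$

For a vector field $Y$, define $(\Pi Y)_{(a,i,b)}$ as follows: collect the monomials of $Y_i$ whose smallest variable index is $a$ and whose largest is $b$, and divide by $z_az_b$. Then
$$\|\Pi Y\|\le r^{-2}\|Y\|,\qquad\Pi\sum_\tau A_\tau Q_\tau=A.$$
By (12), $\Phi$ is the unique solution with $\Pi\Phi=0$. It thus suffices to solve $A=-\Pi E(A)$.

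By (13), the map $A\mapsto-\Pi E(A)$ preserves the ball $\|A\|\le\theta/r$. If $A-A'=O(z^j)$, then $E(A)-E(A')=O(z^{j+3})$, so the two images differ by $O(z^{j+1})$. The iterates starting from zero therefore stabilize degree by degree at a fixed point in the ball. For this fixed point, $\Phi=\Psi\circ G_A$ and
$$\|\Phi-\mathrm{id}\|\le(9\theta+8\kappa)r\le r.$$
Hence $\gamma(\Phi)\le1/r$. ∎

**Remark 2.** The extreme-pair solution of an analytic system always converges near the origin. To see this, normalize $\lambda_1=1$. Equations (2) and (12) express $v=\Phi-\mathrm{id}$ as the fixed point of a map whose iterates stabilize degree by degree. For $\|v\|_r\le r$, the image of $v$ has norm at most
$$C(\delta r)^{-1}\big(\|v\|_r^2+\|F-[F]_2\|_{2r}\big).$$
Since $\|F-[F]_2\|_{2r}=O(r^3)$, this map preserves a ball $\|v\|_r\le c\delta r$ for small $r$. Thus $\gamma(\Phi)$ and $\beta$ are finite.

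### 4.2. A rule attaining the square-root rate

**Theorem 3.** *For every spectrum, there is a rule without look-ahead such that $\gamma(\Phi)\le C_n\delta^{-1/2}$ on all well-scaled systems. The constant $C_n$ depends only on $n$.*

The rule maintains a well-scaled hypothesis about the system. When a new degree is revealed, it passes to a new hypothesis without changing the coefficients already returned. It serves to prove sharpness, and we make no claim about its efficiency.

In this subsection, the system is well scaled, $\lambda_1=1$, and $\rho=\kappa\sqrt\delta$. The number $\kappa$ is sufficiently small in terms of $n$. All other constants depend only on $n$, and not on $\kappa$.

**Lemma 3.** *There are radii $\rho_i\in[\rho,C\rho]$, determined by $[F_0]_3$, with the following property. In the variables $z_i/\rho_i$, and with $F_0$ divided by $\rho^2$, there is a linear operator $P$ on vector fields with $\|Y\|_1<\infty$ such that:*

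*(a) $DF_0PY=DF_0Y$;*

*(b) if $DF_0Y=O(z^{k+1})$, then $PY=O(z^k)$;*

*(c) for $k\ge3$, $[PY]_{k-1}$ depends only on $[Y]_{k-1}$ and $[F_0]_k$;*

*(d) $\|PY\|_t\le C\delta^{-1}\|DF_0Y\|_t$ whenever $1\le t\le2$ and $\|Y\|_t<\infty$.*

*Proof.* We work in the original variables, with the norm in which $z_i$ has weight $t\rho_i$. Put
$$v_i=\mu_i-\lambda_i,\qquad d_{ij}=|\lambda_i-\lambda_j|,\qquad s_i=|\mu_i'(0)|\rho_i.$$
Choose the radii successively so that, in every list
$$(d_{ij},s_i,s_j)\qquad\text{and}\qquad(d_{jk}s_i,\ d_{ik}s_j,\ d_{ij}s_k)$$
with distinct indices, any two nonzero entries differ by a factor of at least $32$. Each condition excludes an interval of bounded length for the logarithm of the last radius it involves. So the choice is possible within $[\rho,C\rho]$. Since $\beta\le1$, the nonlinear part of $v_i$ has norm at most $C\kappa^2\delta$.

Say that a term *dominates* a series if the remaining terms together have at most half its norm. Each $\mu_i-\mu_j$ has a dominating term of norm at least $\delta$. Therefore
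$$\|(\mu_i-\mu_j)U\|\ge\tfrac\delta2\|U\|\qquad\text{whenever }\|U\|<\infty. \tag{14}$$
If $s_i,s_j\le\delta$, the constant term dominates, and $\|1/(\mu_i-\mu_j)\|\le2/\delta$.

Group monomials by support, writing $z_iY_i=\sum_{S\ni i}z^S\xi_i^S$. Here $z^S=\prod_{j\in S}z_j$, and $\xi_i^S$ is a series in the variables indexed by $S$. The part of $DF_0Y$ with support $S$ is $2z^S(p,q)$, where
$$p=\sum_{i\in S}\xi_i^S,\qquad q=\sum_{i\in S}\mu_i\xi_i^S.$$
For each $S$, we construct from $(p,q)$ a vector $\hat\xi$ that has the same two sums and satisfies $\|\hat\xi\|\le C\delta^{-1}(\|p\|+\|q\|)$. Replacing each $\xi^S$ by $\hat\xi$ defines $PY$.

If $|S|=1$, take $\hat\xi=p$. If $S$ contains distinct $a,b$ with $s_a,s_b\le\delta$, take
$$\hat\xi=pe_a+\frac{q-\mu_ap}{\mu_b-\mu_a}(e_b-e_a).$$

In the remaining case, at most one index in $S$ has $s_i\le\delta$. Choose distinct $a,b\in S$ to maximize $d_{ab}\prod_{i\in S'}s_i$, where $S'=S\setminus\{a,b\}$. The maximum is positive. For $i\in S'$, define
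$$L_i=(\lambda_b-\lambda_a)(\mu_i-\mu_a)-(\lambda_i-\lambda_a)(\mu_b-\mu_a).$$
This series has no constant term. By maximality, $d_{ab}s_i$ is the largest entry of $(d_{ab}s_i,d_{ai}s_b,d_{bi}s_a)$. Since two of $s_i,s_a,s_b$ exceed $\delta$, this entry is at least $\frac\delta2\max\{d_{ab},d_{ai},d_{bi}\}$. Hence the term $l_i$ of $L_i$ that is linear in $z_i$ dominates $L_i$, and
$$\|v_i\|+\|v_a\|+\|v_b\|\le C\delta^{-1}\|l_i\|. \tag{15}$$

We divide $B=q-\mu_ap$ by the $L_i$, following the Banach-algebra proof of Weierstrass division [16]. Split $B$ into multiples $Q_il_i$ and a series in $z_a,z_b$, assigning each monomial to the first $l_i$ that divides it. Repeat with $-\sum Q_i(L_i-l_i)$, whose norm is at most $\|B\|/2$. Summing the steps gives
$$B=\sum_{i\in S'}Q_iL_i+\bar B(z_a,z_b),\qquad\sum_i\|Q_i\|\,\|l_i\|+\|\bar B\|\le2\|B\|. \tag{16}$$
The remainder is unique, because $z_a$, $z_b$ and the $L_i$ form a formal coordinate system.

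Modulo the $L_i$, we have $B\equiv(\mu_b-\mu_a)U$, where $U=\sum_i\xi_i^S(\lambda_i-\lambda_a)/(\lambda_b-\lambda_a)$ has finite norm. Thus $\bar B=(\mu_b-\mu_a)\bar U$, and (14) gives $\|\bar U\|\le4\|B\|/\delta$. Set
$$\hat\xi=pe_a+\frac{\bar B}{\mu_b-\mu_a}(e_b-e_a)+\sum_{i\in S'}Q_i\big((v_a-v_b)e_i+(v_i-v_a)e_b+(v_b-v_i)e_a\big).$$
The vector multiplying $Q_i$ has sum $0$ and $\mu$-weighted sum $L_i$. Hence $\hat\xi$ has the required sums, and (15) and (16) bound its norm. This proves (a) and, after rescaling, (d).

Finally, the $L_i$ and the $v_j$ have no constant terms, while $\mu_b-\mu_a$ is formally invertible. In every case, therefore, $[\hat\xi]_N$ is a linear function of $[(p,q)]_N$. Apart from choices made from $[F_0]_3$, this function depends only on $[\mu]_N$, and it does not involve $\mu$ when $|S|=1$. Taking $N=k-|S|$ proves (b) and (c). ∎

The next lemma removes the low-degree terms of a map without changing its effect on $F_0$. We stay in the rescaled variables, where $\|F_0\|_4\le C$.

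**Lemma 4.** *Let $k\ge3$, and let $G=\mathrm{id}+O(z^2)$ satisfy $\|G-\mathrm{id}\|_2\le C_0\rho$. Suppose that $E=F_0\circ G-F_0$ is $O(z^{k+1})$ and that $\|E\|_2\le(C_0\rho)^{k-1}$, where $C_0$ depends only on $n$. Then there is $\eta=\mathrm{id}+O(z^k)$ with*
$$F_0\circ\eta=F_0\circ G,\qquad\|\eta-\mathrm{id}\|_1\le C\kappa.$$
*For $N\ge3$, $[\eta]_{N-1}$ depends only on $k$, $G$ and $[F_0]_N$.*

*Proof.* We use a rapidly convergent iteration on shrinking domains, as in [17]. Given $G=\mathrm{id}+\psi$, put
$$Y=\psi-\tfrac12D\psi\,\psi,\qquad G^+=\exp(PY-Y)\circ G.$$
By Lemma 3(a), $F_0\circ G^+=F_0\circ G$. So $E$ is the same at every step.

Suppose $\psi=O(z^d)$ and $\|\psi\|_t\le\epsilon\le c\omega$, where $1\le t-\omega<t\le2$. Write $\Theta a=a\circ G-a$, and consider
$$\exp(-Y)\circ G-\mathrm{id},\qquad DF_0Y-(\Theta-\tfrac12\Theta^2)F_0. \tag{17}$$
Replace $\psi$ by $s\psi$ throughout (17). By Lemma 2, both expressions are holomorphic in $s$ and bounded by $C$ in $\|\cdot\|_{t-\omega/2}$ for $|s|\le c\omega/\epsilon$. Taylor expansion shows that both are $O(s^3)$. Their norms at $s=1$ are therefore at most $C(\epsilon/\omega)^3$. Each power of $s$ raises the order in $z$ by at least $d-1$. So the two expressions are $O(z^{3d-2})$ and $O(z^{3d-1})$, respectively.

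At $s=1$, we have $(\Theta-\frac12\Theta^2)F_0=\frac32E-\frac12E\circ G$. Lemma 3 now shows that $PY$ has order at least $\min\{3d-2,k\}$ and that
$$\|PY\|_{t-\omega/2}\le C\delta^{-1}\big((\epsilon/\omega)^3+\|E\|_2\big).$$
Provided this bound is at most $c\omega$, Lemma 2 and Gronwall's inequality give $\|G^+-\exp(-Y)\circ G\|_{t-\omega}\le C\|PY\|_{t-\omega/2}$.

Iterate on the radii $1+2^{-j}$. The $j$th iterate differs from $\mathrm{id}$ by a series of order at least $\min\{3^j+1,k\}$. Its norm $\epsilon_j$ obeys
$$\epsilon_{j+1}\le C\delta^{-1}\big(8^j\epsilon_j^3+(C_0\rho)^{k-1}\big), \tag{18}$$
as long as $\epsilon_j$ and the right side are at most $c2^{-j}$. Let $\eta$ be the first iterate with $3^j+1\ge k$. At most $k$ steps are taken.

For $k=3$, one step suffices, and (18) gives $\epsilon_1\le C\kappa^2$. For $k\ge4$, we show inductively that $\epsilon_j\le C_0\rho4^{-j}$. Using $\rho^2=\kappa^2\delta$, the right side of (18) is at most
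$$C\kappa^2\rho\big(8^{-j}+(C_0\rho)^{k-4}\big)\le C_0\rho\,4^{-j-1}$$
for $j<k$ and small $\kappa$. These bounds also verify the smallness conditions. The statement about truncations follows from Lemma 3(c). ∎

*Proof of Theorem 3.* For each $k\ge3$ and each truncation $[F]_k$ that occurs for a well-scaled system, fix one such system. Fix also one of its solutions $\Psi^k$ with $\gamma(\Psi^k)\le1$, and put $H^k=(\Psi^k)^{-1}$. These choices depend only on $[F]_k$.

Let the actual system be well scaled, with diagonal pair $F_0$. By Lemma 1, $[F]_k$ determines $[F_0]_k$, and
$$F_0\circ H^k=F+O(z^{k+1}). \tag{19}$$
Hence $F_0\circ H^{k+1}\circ\Psi^k-F_0=O(z^{k+1})$. By Lemma 2, this difference has norm at most $C$ at a fixed radius in the original variables. After rescaling, its norm at radius $2$ is therefore at most $(C\rho)^{k-1}$. Also, $\Psi^k$ and $H^k$ are within $C\rho$ of $\mathrm{id}$ in $\|\cdot\|_4$.

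Apply Lemma 4 to $H^{k+1}\circ\Psi^k$ to obtain $\eta^k$, and set $\chi^k=\Psi^k\circ\eta^k\circ H^k$. Then
$$\chi^k=\mathrm{id}+O(z^k),\qquad F_0\circ H^k\circ\chi^k=F_0\circ H^{k+1}.$$
The composition
$$G=H^3\circ\chi^3\circ\chi^4\circ\cdots$$
stabilizes degree by degree, and (19) gives $F_0\circ G=F$. Thus $\Phi=G^{-1}$ is a solution.

The truncation $[G]_{k-1}$ involves only $H^3$ and $\chi^3,\dots,\chi^{k-1}$. By Lemma 4, it is determined by $\Psi^3,\dots,\Psi^k$ and $[F_0]_k$, and hence by $[F]_k$. So this is a rule without look-ahead. On other systems, the rule continues with (12) as soon as $[F]_k$ matches no well-scaled system.

It remains to bound $\Phi$. Lemma 2 gives $\|\chi^k-\mathrm{id}\|_{1/2}\le C\kappa$. Since this difference has order at least $k$, we have $\|\chi^k-\mathrm{id}\|_{1/4}\le C\kappa2^{-k}$. Composing and summing gives $\|G-\mathrm{id}\|_{1/8}\le C\kappa$, and then $\|\Phi-\mathrm{id}\|_{1/16}\le C\kappa$. In the original variables,
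$$\|\Phi-\mathrm{id}\|_{\rho/16}\le C\kappa\rho\le\rho/16.$$
Therefore $\gamma(\Phi)\le16/(\kappa\sqrt\delta)$. ∎

Let $\Gamma_\ell(\lambda)$ be the infimum, over rules with look-ahead $\ell$, of the worst growth rate on well-scaled systems with spectrum $\lambda$. With access to all of $F$, the corresponding value would be at most $1$.

**Corollary 1.** *Let $n\ge3$, and let $\Delta$ be smaller than an absolute constant.*

*(a) For every spectrum, $c\Delta^{-1/2}\le\Gamma_0(\lambda)\le C\Delta^{-1}$, with absolute constants.*

*(b) If (3) holds with $m\ge\ell+\log(1/\Delta)$, then $\Gamma_\ell(\lambda)=\Theta(\Delta^{-1})$, and the best guaranteed radius of convergence is $\Theta(\Delta)$. The constants are absolute, and the extreme-pair rule attains both orders.*

*(c) If the $\lambda_i$ are equally spaced, then $\Gamma_0(\lambda)=\Theta(\Delta^{-1/2})$, with constants depending only on $n$.*

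*Proof.* Part (a) combines Theorem 1 for $m=1$ with Theorem 2. In (b), $K\ge\log(1/\Delta)$, so $\Delta^{-1/K}\le e$ and the bounds (4) and (5) match Theorem 2. In (c), $\Delta=2\delta$, and Theorem 3 applies. ∎

## 5. Examples

### 5.1. Illustrative three-dimensional example

The loss can already occur in the cubic coefficient. Take $\lambda=(1,1-\delta,1-2\delta)$ and the two systems of Theorem 1 with $m=1$, before the change of units. Any $G=\mathrm{id}+O(z^2)$ preserving $F_0$ has
$$G^{(2)}=\theta\,(z_2z_3,\,-2z_1z_3,\,z_1z_2)$$
for some $\theta$. For the monomial $z_1^2z_2z_3$, equations (2) become
$$\xi_1+\xi_2+\xi_3=0,\qquad\delta(\xi_1-\xi_3)=-\theta.$$
Composition with $H$ increases $\theta$ by $1/2$ and does not affect these three coefficients. A rule that chooses $\theta$ therefore produces
$$\|\Phi^{(3)}\|_1\ge\frac{|\theta|}{\delta},\qquad\|\hat\Phi^{(3)}\|_1\ge\frac{|\theta+1/2|}{\delta}.$$
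One of these is at least $1/(4\delta)$, although each system has a solution whose growth rate is bounded independently of $\delta$.

### 5.2. Other sparse solutions and the minimum-norm solution

Theorem 2 depends on the particular choice (12). Let $\delta<1/4$, and take $\mu_1=1+t$, $\mu_2=1-\delta$ and $\mu_3=1/2$. Write the analytic system
$$\dot z_j=-z_j+\sqrt2\,u_j,\qquad y_j=z_j\sqrt{2\mu_j(z_j)}$$
in the coordinates $x=\Psi(z)=(z_1,z_2,z_3+z_1z_2^N)$. It is well scaled, $\Delta=1/2$, and the extreme-pair rule returns the polynomial $\Psi$ exactly.

For $N=1$, the monomial $z_1z_2z_3$ has $(p_\alpha,q_\alpha)=(1,1/2)$. The basic solution supported on the indices $1,2$ has $\xi_1=1-1/(2\delta)$. Sparsity alone thus gives no bound independent of $\delta$.

Now let $N\ge\delta^{-2}$, and let $\Phi$ minimize the Frobenius norm of $\hat T_k$ at each degree. For each monomial, this amounts to minimizing $\sum_i\xi_i^2/\alpha_i$ subject to (2). By induction on the degree, each $z_i(\Phi_i-z_i)$ is divisible by $z_2^N$. The nonlinear terms in the equations are then divisible by $z_2^{2N-2}$, so $DF_0(\Phi-\Psi)=0$ modulo $z_2^{N+1}$.

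The coefficients of $z_2^Nz_3$ in the three series $z_i\Phi_i$, as functions of $t=z_1$, therefore form the vector
$$te_3+a(t)\big(\tfrac12-\delta,\ -\tfrac12-t,\ \delta+t\big),\qquad a(t)=\sum_{j\ge1}a_jt^j.$$
Minimality makes its $t^j$ coefficient orthogonal to $(\frac12-\delta,-\frac12,\delta)$ with weights $(1/j,1/N,1)$. This gives $a_1\ne0$ and, for $j\ge2$,
$$a_j\Big(\frac{(1/2-\delta)^2}{j}+\frac1{4N}+\delta^2\Big)=-a_{j-1}\Big(\frac1{2N}+\delta\Big).$$
The ratio test yields $R(\Phi)\le2\delta$. So the minimum-norm rule can have an arbitrarily small radius of convergence while $\Delta$ stays fixed.

### 5.3. The spectrum of an oscillator chain

Small values of $\Delta$ arise in ordinary models. Consider $\ddot q+\dot q+Lq=u$, $y=q$, where $L=\operatorname{tridiag}(-1,2,-1)$ has size $N$. Solving the two Lyapunov equations mode by mode gives the Hankel singular values
$$\frac1{\sqrt{1+4k_j}\pm1},\qquad k_j=2-2\cos\frac{j\pi}{N+1},\qquad j=1,\dots,N.$$
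For $N=3$, these are the six values reported for the Duffing chain in [10]. For every $N$ they exceed $0.19$, but the three smallest differ by only $O(N^{-2})$. For large $N$ with distinct values, Corollary 1 therefore gives $\Gamma_0(\lambda)\ge cN$. This is a statement about the worst well-scaled system with that spectrum; we do not claim that the Duffing nonlinearity attains it.

## 6. Conclusion

The free parameters in the input-normal/output-diagonal equations affect the convergence of the transformation, and good values for them can depend on energy coefficients of arbitrarily high degree. On well-scaled systems, every deterministic rule that reads the energy functions without look-ahead has worst-case growth rate at least of order $\Delta^{-1/2}$. With any fixed look-ahead, the best guarantee in terms of $\Delta$ alone is of order $\Delta^{-1}$. The closed-form choice (12) attains it in every dimension and can replace the general sparse solver in [10].

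Several questions remain. We have not determined the optimal rate for spectra between the two regimes of Corollary 1. For equally spaced spectra in fixed dimension, the best guaranteed radius of convergence is only located between orders $\Delta^{1/2}$ and $\Delta^{1/3}$. Finally, our results concern the transformation itself, and their effect on the error of the reduced-order model remains to be quantified.
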